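# A sharp threshold for the finite span of nonnegative correlated attractors at long Hebbian length

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the classical model of how the cortex turns temporal order into correlations between attractors, a stimulus evokes a state that has exactly zero overlap with all but nine stored patterns. We determine when such a finite span survives if learning links each pattern to its $d$ neighbours on either side. We study the noiseless mean-field equation at vanishing load, with concurrent Hebbian strength $c\ge0$, non-concurrent strength $\gamma>0$ and large $d$. We prove a sharp threshold at $c/\gamma=2\sqrt{d\ln d}$. Above it, except for a set of ratios of vanishing density, a stimulus evokes an attractor of finite span. Below it, no solution with nonnegative overlaps has finite span, and every localized nonnegative solution overlaps with every stored pattern. This case includes all fixed strengths once $d$ is large. For fixed strengths and an infinite sequence, the decay length of any nonnegative solution is at least of order $d^2$.

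*Introduction.* Associative memory allows the brain to recall one item from another that used to accompany it. Attractor networks with Hebbian couplings are its standard model [1]. In the temporal cortex of monkeys, unrelated pictures shown in a fixed order come to evoke correlated activity [2]. Griniasty, Tsodyks and Amit explained this by coupling consecutive patterns [3]. Their noiseless attractor has overlaps $(1,3,13,51,77,51,13,3,1)/128$ around the stimulus and zero overlap elsewhere, however long the sequence is. This finite span became the signature of a correlated attractor, and later calculations rely on it by keeping finitely many condensed patterns [4–6]. Haga and Fukai found numerically that an anti-Hebbian term widens the span [7]. Jiang, Zhou, Hou, Wong and Huang introduced a learning window of arbitrary length $d$, found numerically that the span grows quickly with $d$, and again kept finitely many condensed patterns [8]. Sampling and truncation, however, cannot distinguish a small overlap from a vanishing one. It has therefore remained open whether a long window only enlarges the correlated attractor or changes its nature.

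Here we prove that it changes its nature. For long Hebbian windows, at zero temperature and vanishing load, we locate the threshold at which the finite span is lost. The non-existence result covers all solutions with nonnegative overlaps, whatever their energy or stability. In particular it covers any fixed point reached from a stimulus. To our knowledge, finite span was previously established only by explicit solution in particular cases.

*Model.* The network stores a cyclic sequence of $P\ge 2d+1$ independent unbiased binary patterns through the couplings [8]
$$J_{ij}=\frac1N\sum_{\mu}\Big[c\,\xi_i^\mu\xi_j^\mu+\gamma\sum_{r=1}^d\big(\xi_i^{\mu+r}\xi_j^\mu+\xi_i^\mu\xi_j^{\mu+r}\big)\Big],\qquad c\ge0,\ \gamma>0 .$$
We label patterns by sites $n$ of a ring, and also allow the infinite sequence $n\in\mathbb Z$, written $P=\infty$. Put
$$x_0=\frac{c}{c+2d\gamma},\qquad x_r=\tau=\frac{\gamma}{c+2d\gamma}\quad(0<|r|\le d),\qquad \hat x(z)=\sum_{|r|\le d}x_re^{rz}.$$
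When $N\to\infty$ first and the temperature is zero, the overlaps obey the mean-field equation [3,8]
$$M_n=\mathbb E[\xi_n\operatorname{sgn}S],\qquad S=\sum_nh_n\xi_n,\qquad h_n=(XM)_n=\sum_{|r|\le d}x_rM_{n+r}.\tag{1}$$
The $\xi_n$ are independent fair signs. We call $S$ the local field and $h_n$ the weights.

Ties may be broken in any way. Thus $M$ is a *solution* if $M_n=\mathbb E[\xi_nf]$ for a function $f(\xi)$ with $|f|\le1$ that equals $\operatorname{sgn}S$ wherever $S\neq0$. The correlation between two solutions is the covariance of their functions $f$. A solution

- is *nonnegative* if all $M_n\ge0$ and $M\ne0$;
- has *finite span* if it vanishes on $2d+1$ consecutive sites, as every finitely supported profile does when $P$ is large;
- is *localized* if $\inf h\le d^{-1}\max h$.

A nonnegative solution is localized if it has finite span, or if $P=\infty$.

Presenting a stimulus means iterating Eq. (1) from $M=e_0$, with $\operatorname{sgn}0=0$. This preserves nonnegativity. On a ring, any limit of the iteration, with or without damping, is a nonnegative solution.

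*A multiscale analysis.* The overlaps are the Chow parameters [9] of the threshold function $\operatorname{sgn}S$: $M_n$ is the probability that pattern $n$ decides the sign. If $|S|$ is bounded away from zero, a small weight never decides, and the profile can end. If instead $S$ has a positive density at zero, then $M_n\approx\Theta h_n$, where $\Theta$ is twice that density. Equation (1) then has exponential tails $e^{-\kappa|n|}$ with $\Theta\hat x(\kappa)=1$.

The threshold comes from the first two updates. The first field lies on a lattice of spacing $2\gamma$, before normalization. It gives the $2d$ neighbours of the stimulus overlaps $p\approx d^{-1/2}e^{-c^2/(4d\gamma^2)}$. These feed back a field of typical size $\gamma p\,d^{3/2}$, which fills the gaps of the lattice when $c^2/(4d\gamma^2)<\ln d$.

The difficulty is to show that a gap cannot reopen at some minute scale. Far in the tail, $S$ contains a Bernoulli convolution with ratio $e^{-\kappa}$. Whether such a sum has a density depends on the arithmetic of the ratio [10]. There are positive results for almost every ratio [11] and for classes of algebraic ratios [12], but here the ratio is an unknown number chosen by the network.

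We use the feedback to avoid this problem. Let $\Theta(s)$ be measured at resolution $s$. Fourier estimates in the style of Halász [13] (see [14] for their use with threshold functions) show that $\Theta$ changes very little when $s$ is halved. Many small changes could still drive it to zero, but a drift of $\Theta$ also moves $\kappa$. At $\kappa=(\ln2)/K$ with $K$ an integer, the weights halve every $K$ sites. The tail is then a convolution of uniform distributions, as Wintner observed [15]. We prove that near such a value the drift is at most a small multiple of the distance to it. Hence $\Theta$ cannot pass that value, much as a solution of a Lipschitz differential equation cannot pass an equilibrium.

*Results.* Complete proofs are in the Supplemental Material below.

**Theorem.** *Fix $0<\epsilon<1$. There are $d_0$ and $C$, depending only on $\epsilon$, such that the following holds for $d\ge d_0$, $c\ge0$ and $\gamma>0$.*

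**(a)** *Let $c/\gamma\ge(1+\epsilon)\,2\sqrt{d\ln d}$ lie outside an exceptional set, which has measure at most $3d^{-\epsilon}$ in each interval $[2k,2k+2]$. For $6d+2\le P\le\infty$, a stimulus leads in at most two steps to a fixed point with $M_n=0$ for $|n|>2d$. There $|S|$ is bounded below by a positive number independent of $P$.*

**(b)** *Let $c/\gamma\le(1-\epsilon)\,2\sqrt{d\ln d}$ and $2d+1\le P\le\infty$. No nonnegative solution has finite span. Every localized nonnegative solution satisfies*
$$M_n\ge d^{-1/2}h_n>0\quad\text{for every }n,\tag{2}$$
$$\tfrac14d^{-1/2}s\le\mathbb P(|S|\le s)\le Cs\quad\text{for }4\inf h<s\le d^{-1}\max h.\tag{3}$$
*Any two such solutions have strictly positive correlation.*

**(c)** *Let $c/\gamma\le\sqrt d$. Every nonnegative solution satisfies, for all $m,n$,*
$$h_n+d^2\inf h\ \ge\ C^{-1}h_m\,e^{-C|n-m|/d^2}.\tag{4}$$
*For $P=\infty$, also $M_n\ge C^{-1}M_m\,e^{-C|n-m|/d^2}$.*

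**(d)** *Let $(1+\epsilon)\sqrt{2d\ln d}\le c/\gamma\le2\sqrt{d\ln d}$ and $d^3\le P<\infty$. The iteration from a stimulus keeps $M_0\ge1-d^{-1/2}$. Nonnegative solutions with this property exist, and they are localized.*

Parts (a) and (b) give the transition. Above the threshold, the attractor is a Boolean function of finitely many patterns, protected by a gap in the local field. Below it, Eq. (3) shows that the gap is closed down to the smallest weight, and for $P=\infty$ down to zero. Part (d) shows that this is distinct from a loss of memory. Just below the threshold the stimulus is still recalled almost perfectly, yet the attractor overlaps with the whole sequence.

For fixed strengths, such as the values $c=\gamma=1$ used in [8], parts (b) and (c) apply to all large $d$. Restricting a nonnegative solution to a fixed number of condensed patterns is then never exact on a long sequence. Moreover, a window of length $d$ forces the tail to decay on a length at least of order $d^2$.

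*Conclusion.* For long Hebbian windows, the finite span of a nonnegative correlated attractor requires the non-concurrent coupling to be weaker than about $c/(2\sqrt{d\ln d})$. For stronger coupling, a localized nonnegative attractor is gapless and correlated with all of its translates.

The theorem is asymptotic, and we have not computed $d_0$. It does not cover anti-Hebbian couplings, overlaps of both signs, or period-two orbits of synchronous updating. Part (c) is only a lower bound. Below the threshold, we prove existence of localized solutions only in the range of part (d).

---

## Supplemental Material

Throughout, $d$ is large in terms of $\epsilon$. The constants $C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\epsilon$. An unnumbered $C$ may change from line to line, also in an exponent. Sequences on a ring are extended periodically when convolved.

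For a weighted sum $Y$ of fair signs, we use Hoeffding's bound $\mathbb P(|Y|\ge y)\le2e^{-y^2/(2\|Y\|_2^2)}$. We also use Khintchine's inequalities $\mathbb E|Y|\ge\|Y\|_2/\sqrt3$ and $\|Y\|_j\le\sqrt j\,\|Y\|_2$.

### A. Proof of parts (a) and (d)

*Part (a).* Take $\gamma=1$ and omit the normalization of the field. If $c>2d$, the stimulus is itself a fixed point, with $|S|\ge c-2d$. So let $2k<c<2k+2\le2d$, and put $Y=\sum_{0<|r|\le d}\xi_r$.

The first update is $f_1=\operatorname{sgn}(c\xi_0+Y)$. Its overlaps are $m=\mathbb P(|Y|\le2k)\ge3/4$ at site $0$, a common value $p$ at the sites $0<|r|\le d$, and zero elsewhere. Here $p$ is the probability that a sum of $2d-1$ signs equals $2k+1$. Unimodality and Stirling's formula give
$$p\le d^{-1/2-(1+\epsilon)^2+o(1)}\le d^{-3/2-2\epsilon}.$$
The second field is
$$S_2=m(c\xi_0+Y)+p(cY+W),\qquad W=\sum_{|r|\le2d}a_r\xi_r,$$
with integers $0\le a_r\le2d$ independent of $c$.

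Exclude the values of $c$ within $d^{-\epsilon}$ of an even integer. The first term of $S_2$ then has modulus at least $\frac34d^{-\epsilon}$. The second has $L^2$ norm $O(pd^{3/2})=O(d^{-2\epsilon})$. So $f_2=\operatorname{sgn}S_2$ differs from $f_1$ with probability at most $e^{-d^\epsilon}$. The overlaps of $f_2$ vanish for $|n|>2d$. Hence the third field satisfies $|S_3-S_2|\le d^3e^{-d^\epsilon}$ for every $\xi$.

The triple $(\xi_0,Y,W)$ takes $O(d^3)$ values. For each, $S_2$ is affine in $c\in(2k,2k+2)$, with slope of modulus $|m\xi_0+pY|\ge1/2$. After excluding a further set of measure $O(d^{-2})$, we have $|S_2|\ge d^{-5}$ for every $\xi$. Then $\operatorname{sgn}S_3=f_2$ and $|S_3|\ge d^{-5}/2$. ∎

*Part (d).* Put $q=d^{-1/2-\epsilon/2}$. Let $\mathcal K$ be the compact convex set of vectors $M_n=\mathbb E[\xi_nf]$ with $|f|\le1$, $M\ge0$ and $M_0\ge1-q$. For $M\in\mathcal K$ we have $\mathbb E|f-\xi_0|\le q$. Hölder's and Khintchine's inequalities, with a large fixed $j$, give
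$$\|M-e_0\|_2\lesssim q^{1-1/j}\le d^{-1/2-\epsilon/4}.$$
Hence $h_0\ge(1-q)x_0$ and $\|S-h_0\xi_0\|_2\le(1+o(1))\tau\sqrt{2d}$. With any tie-breaking, the updated overlap satisfies
$$1-M_0'\le4\exp\big[-(1-o(1))c^2/(4d\gamma^2)\big]\le q.$$
So $\mathcal K$ is invariant under the iteration. The map sending $M$ to the set of its nonnegative updates has nonempty convex values and closed graph. Kakutani's theorem gives a solution in $\mathcal K$.

Any nonnegative solution with $M_0\ge1-d^{-1/2}$ has $\max h\ge x_0/2\ge d^{-1/2}$. Since $\|h\|_2\le\|M\|_2\le1$, it also has $\min h\le P^{-1/2}\le d^{-3/2}$. Thus it is localized. ∎

### B. Elementary bounds

From now on, $M$ is a nonnegative solution and $c/\gamma\le(1-\epsilon)2\sqrt{d\ln d}$. Then $\tau=(1+o(1))/(2d)$ and $x_0\le\sqrt{(\ln d)/d}$. Set $\eta=\epsilon/10$.

The *window* of $n$ consists of the $2d$ sites $m$ with $0<|m-n|\le d$. Write $h_n=g_n+x_0M_n$, where $g_n$ is $\tau$ times the sum of $M$ over that window.

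Bessel's inequality gives $\|h\|_2\le\|M\|_2\le1$. Since $M\cdot h=\mathbb E|S|\ge\|h\|_2/\sqrt3$, we have $\|M\|_2^2\ge1/3$. Flipping $\xi_n$ can change $f$ only if $|S-h_n\xi_n|\le h_n$, so
$$M_n\le\mathbb P(|S|\le2h_n).\tag{S1}$$

One half of the window of $n$ contributes at least $g_n/2$. At most one site carries more than half of that contribution. Consequently,
$$\text{at least }d-1\text{ sites }m\text{ in the window of }n\text{ have }g_m\ge g_n/4.\tag{S2}$$

For a finite set $A$ of sites, put $Y_A=\sum_{n\in A}h_n\xi_n$ and $\sigma_A=\|Y_A\|_2$. By symmetry,
$$\mathbb E[Y_Af]\ge\mathbb E|S|-\mathbb E|S-Y_A|=\mathbb E\big(|Y_A|-|S-Y_A|\big)_+.$$
Independence and $\mathbb E|Y_A|\ge\sigma_A/\sqrt3$ then give
$$\sum_{n\in A}h_nM_n\gtrsim\sigma_A\,\mathbb P\big(|S-Y_A|\le\sigma_A/2\big).\tag{S3}$$

**Lemma 1.** *Suppose $M_n\ge\theta h_n-u$ for all $n$, where $0<\theta<1$ and $u\ge0$. Let $\kappa>0$ solve $\theta\hat x(\kappa)=1$. Then $g_m\lesssim\theta^{-2}(h_n+u)$ for $|m-n|\le d+1$. For all $m,n$,*
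$$g_m\lesssim\theta^{-2}\Big(h_n+\frac u{1-\theta}\Big)e^{\kappa|m-n|}.$$

*Proof.* We have $h\ge\theta Xh-u$, and so $h\ge\theta^2X^3M-2u$. The kernel of $X^3$ is $\gtrsim1/d$ at distances up to $2d+1$. This proves the first bound.

The bounded sequence $U=h+u/(1-\theta)$ satisfies $U\ge\theta XU$. The sequence $V_n=e^{-\kappa|n-m|}$ satisfies $V_n=\theta(XV)_n$ for $|n-m|\ge d$. Let $\alpha=\min_{|n-m|\le d}U_n\gtrsim\theta^2g_m$. Then $U-\alpha V$ is nonnegative for $|n-m|\le d$, and elsewhere it is at least $\theta\inf(U-\alpha V)$. Since $\theta<1$, this infimum is nonnegative. ∎

### C. Fourier estimates

Let $G=\max g$ and $s_0=2G$. Call $n$ a *peak* if $h_n>s_0$. Let $v$ be the sum of $h_n^2$ over non-peaks. The characteristic function $\phi(t)=\prod_n\cos(th_n)$ of $S$ satisfies
$$|\phi(t)|\le e^{-vt^2/2}\qquad(|t|\le1/s_0).\tag{S4}$$

Fix a smooth even $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Put $b(t)=\chi(t/2)-\chi(t)$ and
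$$F(y)=\Big(\frac{\cosh1-\cos(y/2)}{1+y^2/4}\Big)^2\asymp(1+y^2)^{-2}.$$
This function is entire of exponential type $1$, so $\hat F$ is supported in $[-1,1]$.

A *scale* is a number $s_02^{-j}$ with integer $j\ge0$. Sums over $r$ run over scales, and $[y]$ is the largest scale not exceeding $y$. The *band* of $r$ is $\{t:\frac12\le r|t|\le2\}$. A *probe* is a function $k$ with $|k|\le F$ and with $\hat k$ supported in $\frac12\le|t|\le2$. Define
$$\Theta(s)=\frac1\pi\int\phi(t)\chi(st)\,dt,\qquad\rho=\Theta(s_0),\qquad Q(y)=\mathbb EF(S/y),$$
$$\delta(r)=\sup\ r^{-1}\big|\mathbb E[k(S/r)\mid\xi_n=\pm1]\big|,$$
where the supremum is over probes, sites and signs. By (S1), $M_n\lesssim Q(y)$ whenever $y\ge h_n/2$ and $y>0$.

**Lemma 2.** *For scales $r,s$ and a non-peak $n$ with $h_n\ge s$,*
$$|\Theta(r/2)-\Theta(r)|\lesssim\delta(r),\tag{S5}$$
$$\big|M_n-\Theta([h_n])h_n\big|\lesssim h_n^3v^{-3/2}+\sum_{r\ge s}\min(r,h_n^2/r)\,\delta(r)+Q(s),\tag{S6}$$
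$$Q(s)=\tfrac12\hat F(0)\,s\,\Theta(s)+O\Big(s^3v^{-3/2}+\sum_{r\ge s}s^2\delta(r)/r\Big).\tag{S7}$$
*For $y\ge s_0$,*
$$Q(y)\lesssim|\rho|y+y^3v^{-3/2}\quad\text{and}\quad Q(y)\lesssim yv^{-1/2}.\tag{S8}$$

*Proof.* Put $\operatorname{sgn}_s(y)=\frac1\pi\int\chi(st)\,t^{-1}\sin(ty)\,dt$. Then $\operatorname{sgn}_{r/2}-\operatorname{sgn}_r=\psi(\cdot/r)$ for a fixed odd function $\psi$. The functions $\psi,\psi',\psi''$, and their translates by at most $2$, are bounded multiples of probes. The identity $\Theta(r/2)-\Theta(r)=r^{-1}\mathbb E\psi'(S/r)$ gives (S5).

Since $|f-\operatorname{sgn}_s(S)|\lesssim F(S/s)$,
$$M_n=\mathbb E[\xi_n\operatorname{sgn}_{s_0}(S)]+\sum_{r>s}\mathbb E[\xi_n\psi(S/r)]+O(Q(s)).$$
By (S4), the first term is
$$\frac1\pi\int\phi(t)\chi(s_0t)\frac{\tan(th_n)}t\,dt=\rho h_n+O(h_n^3v^{-3/2}).$$
A term with $r\le h_n$ is $O(r\delta(r))$. For $r>h_n$, put $u(y)=r^{-1}\mathbb E\psi'((S-h_n\xi_n+y)/r)$. The term equals $\frac12\int_{-h_n}^{h_n}u$. By symmetry, $u(h_n)=\Theta(r/2)-\Theta(r)$, and $|u'|\lesssim\delta(r)/r$ on this interval. Summing and telescoping gives (S6).

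Next let $\hat e=\hat F-\hat F(0)\chi$. Then $|e|\lesssim F$, $\int e=0$, and $\hat e(t)=O(t^2)$. The remainder in (S7) is $\frac s{2\pi}\int\phi(t)\hat e(st)\,dt$. On the support of $\hat e(st)$, insert $1=\chi(s_0t)+\sum_{r\ge s}b(rt)$. The first piece is $O(s^3v^{-3/2})$ by (S4). The function with transform $\hat e(ts/r)b(t)$ is a fixed Schwartz function convolved with a mean-zero kernel of width $s/r$ and fourth-power decay. It is therefore $O(s/r)$ times a probe, which gives (S7).

Finally, $Q(y)=\frac y{2\pi}\int\phi(t)\hat F(yt)\,dt$. For $y\ge s_0$ we have $\hat F(yt)-\hat F(0)\chi(s_0t)=O(y^2t^2)$, and both terms vanish for $|t|>1/s_0$. Now (S4) gives (S8). ∎

**Lemma 3.** *Let $A$ be a finite set with $\sum_{m\in A}h_m\le R$. Suppose that $\prod_{m\in A\setminus\{n\}}|\cos(th_m)|\le\zeta$ for every site $n$ and every $t$ in the band of $r$. Then*
$$\delta(r)\lesssim\zeta\,Q(L)/r,\qquad L=2R+r\zeta^{-1/4}.$$

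*Proof.* Fix $n$ and a probe $k$. Put $Y=Y_{A\setminus\{n\}}$ and $k_*(z)=\mathbb Ek((z+Y)/r)$. Fourier inversion gives $|k_*|\lesssim\zeta$. For $|z|\ge2R$ we also have $|k_*(z)|\lesssim(r/z)^4$. Thus $|k_*(z)|\lesssim\zeta F(z/L)$. Since $|Y|\le L/2$, it follows that $|k_*(S-Y)|\lesssim\zeta F(S/L)$. Take expectations; conditioning on $\xi_n$ costs at most a factor $2$. ∎

### D. The largest scale

**Lemma 4.**

(i) *We have $v\gtrsim1/d$, $G^2\lesssim v/d$, $d^{-1/2+4\eta}\le\rho\lesssim1$, and $G^2v^{-3/2}\le d^{-4\eta}\rho$.*

(ii) *Non-peaks have $M_n\lesssim\rho G$. There is a constant $C_0$ such that every finite set $A$ of non-peaks with $\sigma_A\ge C_0G$ satisfies $\sum_{n\in A}M_n\gtrsim\rho\sigma_A^2/G$.*

(iii) *Every peak $p$ has $M_p\ge h_p$ and $\tau M_p\ge G/\ln^2d$. If $c/\gamma\le\sqrt d$, there are no peaks and $v\asymp1$.*

*Proof.* A peak has $x_0M_p>h_p/2>G$. So each window contains at most $x_0/\tau=c/\gamma=o(d)$ peaks. Applying (S2) at a maximum of $g$ gives $v\gtrsim dG^2$. Dropping the nonnegative cross terms in $g_n^2$ gives
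$$v\ge(1-o(1))\,2d\tau^2\|M\|_2^2\gtrsim1/d.$$

Let $Z$ be the part of $S$ carried by the peaks. By (S2), $g_p^2$ is $O(1/d)$ times the sum of $g_m^2$ over the non-peaks in the window of $p$. Summing over peaks gives $\sum_pg_p^2=o(v)$. Therefore
$$\frac{\|Z\|_2}{\sqrt v}\le\frac{x_0\|M\|_2}{\sqrt v}+o(1)\le(1+o(1))\frac{c}{\gamma\sqrt{2d}}+o(1).\tag{S9}$$
In particular, $\mathbb EZ^2/(2v)\le(1-5\eta)\ln d$.

For $|t|\le1/s_0$, the product of $\cos(th_n)$ over non-peaks differs from $e^{-vt^2/2}$ by $O(t^4G^2ve^{-vt^2/2})$. Hence
$$\rho=\sqrt{2/(\pi v)}\;\mathbb Ee^{-Z^2/(2v)}+O(G^2v^{-3/2}).$$
The error is $O(d^{-1}v^{-1/2})$. By Jensen's inequality it is negligible, and
$$\rho\gtrsim v^{-1/2}e^{-\mathbb EZ^2/(2v)}\ge v^{-1/2}d^{-1+5\eta}.\tag{S10}$$
This gives the last bound in (i). If $v\le(\ln^2d)/d$, it also gives $\rho\ge d^{-1/2+4\eta}$. Otherwise $x_0^2=o(v)$, so (S9), (S10) and $v\le1$ give $\rho\gtrsim1$.

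The first bound in (ii) follows from (S8). For the second, fix an even Schwartz function $u\le\mathbf 1_{[-C_0/4,C_0/4]}$ with $\int u>0$ and $\hat u$ supported in $[-1,1]$. To obtain one, multiply a nonnegative such function, bounded by $1$, by $1-16y^2/C_0^2$ with $C_0$ large.

Suppose first that $C_0G\le\sigma_A\le(C_0+2)G$. Removing $Y_A$ changes $\phi(t)$ by $O(G^2t^2e^{-vt^2/4})$ for $|t|\le1/s_0$. As in (S8),
$$\mathbb P(|S-Y_A|\le\sigma_A/2)\ge\mathbb Eu\big((S-Y_A)/s_0\big)=\tfrac12\hat u(0)s_0\rho+O(G^3v^{-3/2})\gtrsim\rho G.$$
Then (S3) gives $\sum_AM_n\gtrsim\rho G$. A general $A$ contains $\gtrsim\sigma_A^2/G^2$ disjoint sets of this kind, which proves (ii). Apply (ii) to the non-peaks supplied by (S2) at a maximum of $g$. This gives $G\gtrsim\rho G$ and completes (i).

For a peak, $M_p\ge h_p/(2x_0)\ge h_p$, while (S8) gives $M_p\lesssim h_p+h_p^3v^{-3/2}$. Thus $h_p^2\gtrsim v^{3/2}/x_0$, and
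$$1\ge M_p^2\gtrsim(v/x_0^2)^{3/2}\gtrsim(\ln d)^{-3/2}.$$
It follows that $v\lesssim x_0^2$, that $G\lesssim\sqrt{\ln d}/d$, and that $\tau M_p\ge G/\ln^2d$. If $c/\gamma\le\sqrt d$, then (S9), (S10) and $\rho\lesssim1$ give $v\gtrsim1$, which excludes peaks. ∎

### E. Passing from one scale to the next

Assume from now on that $M$ is localized. Put
$$w=\rho G/\ln^5d,\qquad\omega=e^{-d^\eta},\qquad\theta_0=d^{-1/2+2\eta}.$$
Since $\max h\le(1+c/\gamma)G$, Lemma 4 gives $\inf h\le d^{-1}\max h<w/4$.

We choose an interval $I$ along which the profile descends. For $P=\infty$, let $n_0$ be the last site with $g_{n_0}\ge G/\ln^2d$, and let $I=(n_0,\infty)$. On a ring, let $n_1$ minimize $h$, let $n_0$ be the last such site before $n_1$, and let $I=(n_0,n_1]$.

By Lemma 4(iii), no peak lies within distance $d$ of $I$. By (S2) at $n_0$, the window of $n_0+1$ contains $d/2$ non-peaks with weights at least $G/(4\ln^2d)$. Lemma 4(ii) then gives $g_{n_0+1}\ge2w$. So along $I$ the weights start at or above $2w$ and reach, or tend to, $\inf h$. We shall use
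$$g_{n+1}-g_n=\tau(M_{n+d+1}+M_n-M_{n-d}-M_{n+1}).\tag{S11}$$

Call the weights *dense at $u$* if every subinterval of $[u,2u]$ of length $d^{-3\eta}u$ contains a weight. In that case, divide $[u,2u]$ into $\lfloor d^{3\eta}/2\rfloor$ equal pieces and choose one weight in each. Let $d^{-2\eta}u\le r\le u$ and let $t$ lie in the band of $r$. The phases $|t|y$, for $y\in[u,2u]$, sweep an interval of length at least $1/2$. Each piece has phase length $O(d^{-\eta})$. So a fixed fraction of the chosen phases lie at distance at least $0.05$ from $\pi\mathbb Z$.

Lemma 3 therefore applies with $R=dr$ and $\zeta=e^{-d^{2\eta}}$. With these values,
$$\delta(r)\le\omega\quad\text{provided that }Q(L)\le dL.\tag{S12}$$

Fix $C_1\ge40$ with $\rho\le C_1/2$. Call a scale $s$ *regular* if $\delta(r)\le\omega$ and $\theta_0\le\Theta(r)\le C_1$ for all scales $r\ge s$.

**Lemma 5.**

(i) *Every scale $s\ge d^{-2\eta}w$ is regular.*

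(ii) *Let $s$ be regular. Then $Q(r)\lesssim r$ for scales $r\ge s$, and $Q(y)\le dy$ for all $y\ge s$. Non-peaks satisfy $M_n\lesssim h_n+s$ and, for a constant $C_2$,*
$$\big|M_n-\Theta([h_n])h_n\big|\le C_2\big(h_n^3v^{-3/2}+\omega h_n+s\big)\qquad(h_n\ge s),\tag{S13}$$
$$M_n=(1+o(1))\,\Theta([h_n])\,h_n\qquad(h_n\ge d^\eta s/8).\tag{S14}$$
*For $n,n+1\in I$,*
$$|h_{n+1}-h_n|\lesssim d^{-4\eta}(h_n+d^\eta s).\tag{S15}$$
*Hence the weights are dense at every $u\ge d^\eta s$ with $\inf h<u\le w$.*

(iii) *If $s$ is regular, $\inf h<d^\eta s\le w$, and $\Theta(s/2)\ge\theta_0$, then $s/2$ is regular.*

*Proof.* (i) Along $I$, Lemma 4(ii) and (S11) show that the steps of $g$ are $O(w\ln^5d/d)$. They also give $0\le h-g\lesssim x_0\rho G\le d^{-4\eta}w$. So the weights are dense at $w$, and there are $\lceil d/\ln^6d\rceil$ sites with weights in $[w/4,w/2]$.

For $w\le r\le s_0$, these sites satisfy Lemma 3 with $R=dr$ and
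$$\ln(1/\zeta)\gtrsim\frac{d}{\ln^6d}\cdot\frac{w^2}{s_0^2}\ge d^{7\eta}.$$
This step uses the strength of the lower bound on $\rho$, and so determines the threshold. We may again take $\zeta=e^{-d^{2\eta}}$. For $d^{-2\eta}w\le r\le w$, use density at $w$.

In both cases $L\ge s_0$, so $Q(L)\le dL$ by (S8). Thus (S12) gives $\delta(r)\le\omega$, and (S5) gives $\Theta(r)=\rho+O(\omega\ln d)$.

(ii) For scales $r\ge s$ we have $r^2v^{-3/2}\lesssim d^{-4\eta}\Theta(r)$. Indeed, $\Theta(r)\asymp\rho$ when $r\ge s_0/d$, and otherwise the left side is $O(d^{-2})$. So (S7) gives $Q(r)\lesssim r\Theta(r)$. Together with (S8), this proves the upper bounds on $Q$ and $M_n$, and (S6) gives (S13).

Consecutive values of $\Theta$ have ratio $1+o(1)$. Hence $Q(s)\lesssim\Theta([h_n])\sqrt{sh_n}$ for $h_n\ge s$, and (S6) also gives (S14).

Put $u=d^\eta s$. By (S14) and Lemma 4(iii), Lemma 1 applies with this $u$ and $\theta=\theta_0/2$. Non-peaks have $M_m\lesssim h_m+u$, and hence $M_m\lesssim g_m+u$ because $x_0=o(1)$. Now (S11) gives
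$$|g_{n+1}-g_n|\lesssim\tau\theta_0^{-2}(h_n+u)\lesssim d^{-4\eta}(h_n+u).$$
The terms $x_0M_n$ and $x_0M_{n+1}$ obey the same bound, which proves (S15).

(iii) The weights are dense at $u=d^\eta s$, so (S12) gives $\delta(s/2)\le\omega$. Choose $n\in I$ with $h_n\in[u,2u]$; then $g_n\ge u/2$. By (S2), $d-1$ non-peaks in its window have weights at least $u/8$. By (S14) and the slow variation of $\Theta$, each has overlap at least $(1-o(1))\Theta(s)u/8$. Since $g_n\le2u$, we get $\Theta(s)\le32+o(1)$. Therefore $\Theta(s/2)\le C_1$. ∎

### F. Values that cannot be crossed

For a positive integer $K$, put $\kappa=(\ln2)/K$ and $\theta_K=1/\hat x(\kappa)$. We consider $K\le d^2$ with $\theta_K\ge\theta_0$. Then $e^{\kappa d}\le d^2$, so $K\gtrsim d/\ln d$.

**Lemma 6.** *There are a fixed negative power $a\le1/4$ of $d$, and numbers $|\Gamma_j|\le d^Ce^{-(1+4a)\kappa|j|}$, such that*
$$h_{n+K}+h_{n-K}-\tfrac52h_n=\sum_{m\in\mathbb Z}\Gamma_{n-m}(M_m-\theta_Kh_m).\tag{S16}$$

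*Proof.* Put $D(z)=1-\theta_K\hat x(z)$ and $B(z)=e^{Kz}+e^{-Kz}-\frac52$. Both vanish at $\pm\kappa$. For $|y|\le\kappa$ and $|t|\le\pi$, keeping only the terms $r=\pm1$ gives
$$\operatorname{Re}D(y+it)\ge\theta_K\tau\big(\kappa^2-y^2+2-2\cos t\big).$$
Also $|D'(\pm\kappa)|\ge2\theta_K\tau\kappa\ge d^{-C}$. On $|\operatorname{Re}z|\le2\kappa$, the functions $D',D'',B,B',\hat x$ are bounded by $d^C$.

Thus on discs of some radius $d^{-C}$ about $\pm\kappa$, we have $|D(z)|\ge d^{-C}|z\mp\kappa|$. Outside these discs, modulo $2\pi i$, we have $|D|\ge d^{-C}$ on the strip $|\operatorname{Re}z|\le\kappa$. By the bound on $D'$, this persists on $|\operatorname{Re}z|\le(1+4a)\kappa$ when $a$ is a sufficiently small power of $d$.

So $B\hat x/D$ is analytic and bounded by $d^C$ on the wider strip. Let $\Gamma_j$ be its Fourier coefficients. Shifting the contour gives their decay. The identity $(1-\theta_KX)h=X(M-\theta_Kh)$ gives (S16). ∎

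Fix a negative power $\Delta\le d^{-4}$ of $d$, and put $\theta'=\theta_K-3\Delta$. Define $\kappa'>0$ by $\theta'\hat x(\kappa')=1$. Since $\hat x$ is convex and $\hat x'(\kappa)\ge d^{-C}$, we can take $\Delta$ so small that $\kappa'\le(1+a)\kappa$.

**Proposition 7.** *Suppose that $K\le d^2$ and*
$$2\theta_0\le\theta_K\le\rho-4C_2G^2v^{-3/2}-d^{-3}.\tag{S17}$$
*Then every scale $s$ with $2d^\eta s>\inf h$ is regular, and*
$$M_n\ge\theta'h_n-Cs\quad\text{for all }n.\tag{S18}$$

*Proof.* **Step 1: reduction.** Suppose $s$ is regular and $\Theta(r)\ge\theta_K-2\Delta$ for all scales $r\ge s$. Then (S18) holds. It is immediate for peaks and for $h_n<s$. For the other sites it follows from (S13). When $h_n\ge\Delta G$, use $\Theta([h_n])\ge\rho-\Delta$ and (S17). When $h_n<\Delta G$, use $h_n^2v^{-3/2}\lesssim\Delta^2$.

It remains to show that each scale with $2d^\eta s>\inf h$ is regular and has $\Theta(s)\ge\theta_K-\Delta$. Suppose $s'$ is the largest scale for which this fails. By Lemma 5(i), $s'<d^{-2\eta}w$. By (S5) and Lemma 5(iii), $s'$ is still regular, and
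$$\theta_K-2\Delta\le\Theta(s')<\theta_K-\Delta.$$
So (S18) holds with $s=s'$. Lemma 1 and $h_m\le g_m+(c/\gamma)g_{m+1}$ give
$$h_m\le d^C(h_n+s')\,e^{(1+a)\kappa|m-n|}\quad\text{for all }m,n.\tag{S19}$$

**Step 2: an envelope for the drift.** Choose a scale $s_\times>s'$ with $\Theta(s_\times)\ge\theta_K>\Theta(s_\times/2)$. For scales $r\in[s',s_0]$, define
$$E(r)=V\max(r/s_\times,\ s_\times/r)^a,$$
where $V$ is the least number for which $\delta(r)\le E(r)$ throughout this range. Since $\Theta(s')\ne\Theta(s_0)$, we have $V>0$. We shall prove that $\delta(r)\le\sqrt\omega\,E(r)$ throughout the range, which contradicts the minimality of $V$.

Sum (S5) from $s_\times$ to $r$. The sum is geometric, so
$$|\Theta(r)-\theta_K|\lesssim E(r)/a\le d^CE(r).$$
At both ends of the range the left side is at least $\Delta$. Also $E(r')\le E(r)\max(r/r',r'/r)^a$ for any two scales in the range. Therefore
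$$(s'/r)^a+(r/s_0)^a\le d^CE(r).\tag{S20}$$

For each scale $R\in[s',s_0]$ and every site $m$, we claim
$$|M_m-\theta_Kh_m|\le d^CE(R)\,R\,\max(1,h_m/R)^{1+a}.\tag{S21}$$
There are three cases.

- If $h_m<s'$, the left side is $O(s')$, and (S20) applies.
- If $m$ is a non-peak with $h_m\ge s'$, use (S6) with $s=s'$. By (S20), the left side is at most $d^Ch_mE([h_m])$, which implies (S21).
- If $m$ is a peak, then $M_m\le G/\tau\le d^Ch_m$, and (S20) again applies.

Insert (S19) and (S21) into (S16). Since $(1+a)^2\le1+3a$, the sum converges, and
$$\big|h_{n+K}+h_{n-K}-\tfrac52h_n\big|\le d^CE(R)R\quad\text{whenever }h_n\le R.\tag{S22}$$

**Step 3: chains of halving weights.** Fix a scale $r\in[s',s_0]$ and write $E=E(r)$. If $E\ge\sqrt\omega$, then $\delta(r)\le\omega\le\sqrt\omega E$, as required.

So let $E<\sqrt\omega$. Every fixed power of $d$ is then $E^{-o(1)}$. By (S20), both $s'/r$ and $r/s_0$ are at most $E^3$. Put
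$$\ell=\lceil\tfrac13\log_2(1/E)\rceil,\qquad R=2^\ell r.$$
Then $R\le w$ and $E(R)\lesssim E^{11/12}$.

Let $q$ be the first site of $I$ with $h_q<2d^\eta s'$. Let $p$ be the last site of $I$ before $q$ with $h_p\ge R$. By (S15), $h_{p+i}=(1+o(1))R$ for $0\le i\le12$.

Fix such an $i$. Put $y_k=h_{p+i+kK}$ for $0\le k\le k_*$, where $k_*$ is the first index with $p+i+kK\ge q$. From (S19),
$$y_{k_*}\le d^Cs',\qquad y_0\le d^Cs'\,2^{(1+a)k_*}.$$
Hence $2^{-k_*}\le E$, and in particular $k_*>\ell$.

The differences $z_k=y_k-2^{-k}y_0$ satisfy $z_0=0$ and $|z_{k_*}|\lesssim ER$. For $0<k<k_*$, (S22) gives
$$|z_{k+1}+z_{k-1}-\tfrac52z_k|\le d^CE^{11/12}R.$$
Considering a maximum of $|z_k|$, and using $\frac52>2$, we obtain $|z_k|\le d^CE^{11/12}R$ for all $k\le k_*$.

**Step 4: cancellation.** Let $t$ lie in the band of $r$. Then $|tz_k|\le d^CE^{7/12}$, and $2^{-\ell}|t|y_0\in[0.4,2.1]$. Viète's identity gives
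$$\prod_{k=1}^{\ell}|\cos(ty_k)|\le\frac{|\sin(ty_0)|}{2^\ell\,|\sin(2^{-\ell}ty_0)|}+\ell\,d^CE^{7/12}\lesssim E^{1/3}.$$
The thirteen chains are disjoint, because $K\ge13$ and they lie inside $I$. Removing any one site leaves twelve of them intact. Lemma 3 therefore applies to their union with $\zeta=CE^4$ and $L\lesssim r/E$. Since $Q(L)\le dL$,
$$\delta(r)\lesssim dE^3,\qquad\text{so}\qquad\delta(r)\le\sqrt\omega\,E.$$
This is the required contradiction. ∎

### G. Proof of parts (b) and (c)

*Part (b).* Choose $K=\lceil d/((\frac12-3\eta)\log_2d)\rceil$. Then $\theta_K\asymp d^{-1/2+3\eta}\ln d$, and Lemma 4(i) gives (S17).

By Proposition 7, if $\inf h>0$ there is a regular scale $s\le d^{-\eta}\inf h$. If $\inf h=0$, every scale is regular. In either case, (S14) and Lemma 4(iii) give $M_n\ge d^{-1/2}h_n$ for all $n$. Hence $h\ge d^{-1/2}Xh$, so a single zero of $h$ would force $h\equiv0$. This proves (2).

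A nonnegative solution of finite span would be localized and would have a zero weight. So there is none.

The upper bound in (3) follows from Lemma 5(ii). For the lower bound, density at $s/4$ supplies a weight $h_n\in[s/4,s/2]$. Apply (S1) and (2) to it.

For two localized nonnegative solutions, all weights are positive. Their functions $f,f'$ are therefore nondecreasing in every variable. Nondecreasing functions of independent variables have nonnegative covariance [16]. Applying this conditionally on $\xi_n$ gives $\operatorname{Cov}(f,f')\ge M_nM_n'>0$. ∎

*Part (c).* Take $\epsilon=1/2$. Equation (4) is trivial if $\inf h\ge d^{-2}\max h$, so assume the opposite. Then the solution is localized, and the proof of (b) applies. By Lemma 4, there are no peaks, $v\asymp1$, and $G\lesssim d^{-1/2}$.

Choose a regular scale $s\le d^{-\eta}\inf h$, or an arbitrarily small one if $P=\infty$. Use (S13) for $h_n\ge Gd^{-3}$, and $M_n\lesssim h_n+s$ otherwise. This gives
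$$|M_n-\rho h_n|\le CG^2h_n+u,\qquad u=CGd^{-2-\eta}.$$
Evaluating $h=XM$ at a maximum of $h$ yields $\rho\ge1-CG^2-d^{-2}$. Consequently,
$$M\ge(1-\lambda)h-u,\qquad\lambda=CG^2+d^{-2}.$$

We have $\hat x(y)-1\gtrsim d^2y^2$ and $u/\lambda=o(G)$. By Lemma 1, $h_n\gtrsim G$ on $\gtrsim d/\sqrt\lambda$ consecutive sites around a maximum of $g$. These sites are distinct even on a ring, since they omit the minimum of $h$. Thus
$$1\ge v\gtrsim G^2d/\sqrt\lambda,$$
which forces $G\lesssim1/d$. It follows that $\rho\ge1-C/d^2$ and $G^2v^{-3/2}\lesssim d^{-2}$.

Now take $K=\lfloor d^2/C_3\rfloor$. Then $1-\theta_K\asymp C_3^2/d^2$, so (S17) holds for a large constant $C_3$. Proposition 7 and Lemma 1 give
$$g_m\lesssim(h_n+d^2s)\,e^{C|m-n|/d^2}.$$
Since $M_m\lesssim h_m$ and $x_0=o(1)$, we have $h_m\le2g_m$. This proves (4), on letting $s\to0$ when $P=\infty$. In that case (S18) also gives $M_n\ge h_n/2$. Hence $M\asymp h$, and the bound for the overlaps follows. ∎
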